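# One Coin and Two Fillers: Exact Probabilistic Subsumption with Existential Restrictions is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

P-CLASSIC computes the probability of a description without enumerating the individuals that it mentions. It is natural to hope that this ability carries over from universal restrictions to existential ones, for which ordinary subsumption is just as easy. We show that it does not, unless P = PSPACE. We fix a knowledge base in which every individual has two fillers and one property, decided by a fair coin. For descriptions built from that property, its negation, conjunction and existential restriction, deciding whether $\Pr(D\mid C)>1/2$ is PSPACE-complete. The upper bound holds for all P-CLASSIC knowledge bases with explicit rational tables, even with disjunction, full negation and qualified number restrictions. For our fixed knowledge base and language, we also show that positivity is decidable in linear time, that constant-error approximation is NP-hard, and that polynomially many digits can be computed with a #P oracle. Thus the PSPACE bound is specific to exact inference, unless PSPACE $=\mathrm P^{\#\mathrm P}$.

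## 1 Introduction

A probabilistic description logic has two apparent sources of complexity, its logic and its probabilistic model. Koller, Levy and Pfeffer (1997) designed P-CLASSIC to keep both under control. A knowledge base generates an individual from a Bayesian network, and then generates the individual's role fillers independently and recursively. A description may constrain exponentially many individuals. Nevertheless, for a fixed knowledge base, its probability can be computed with a linear number of arithmetic operations.

Section 5.1 of their paper considers four further constructors: disjunction, existential quantification, full negation and qualified number restrictions. The obstacle identified there is that lower bounds for ordinary subsumption carry over to probabilistic subsumption. This leaves an attractive possibility. If existential restrictions *replace* universal ones, we obtain the description logic $\mathcal{EL}$, whose subsumption problem is polynomial. Can the results for P-CLASSIC be extended to this language, at least when the networks are simple?

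In this paper, we show that exact inference for $\mathcal{EL}$ with negated primitive concepts is PSPACE-complete, for one fixed knowledge base whose only network has no edges. The result has a purely combinatorial form. Color the infinite binary tree black and white by fair coin flips. Given two partially colored finite rooted trees, it is PSPACE-complete to decide which is more likely to have a root-preserving homomorphism into the random tree. Adding all four constructors, and making the knowledge base part of the input, does not increase the complexity.

Several earlier works give lower bounds for related problems. Ladner (1977) proved that modal satisfiability is PSPACE-complete. Hemaspaandra (2001) showed that disjunction is unnecessary for this when individuals have at most two fillers. Her result yields PSPACE-hardness for P-CLASSIC with existential restrictions, using both quantifiers and a growing vocabulary. Przybyłko and Skrzypczak (2020) study the same random tree as we do, with general conjunctive queries. They show that positivity is NP-complete for such queries and NEXP-complete for their Boolean combinations, and they compute probabilities in exponential space. These lower bounds concern whether an event is possible, a question that takes linear time in our fragment.

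For existential tree-shaped queries, the closest lower bounds that we know are at the level of counting. Amarilli, Monet and Senellart (2017) prove #P-hardness on probabilistic trees supplied as input. Cozman and Mauá (2018) prove PP-completeness for Bayesian networks specified in $\mathcal{EL}$ over explicitly given domains. Exact comparison for recursive probabilistic models is hard for PosSLP, the sign problem for arithmetic circuits (Etessami and Yannakakis 2009). All of these classes lie within the counting hierarchy. Arora, Rabani and Vazirani (1994) obtain PSPACE-hardness from quadratic recurrences on distributions, but they encode the computation in the rule that combines two individuals. By contrast, our model is fixed and generates only independent bits.

Our proof uses three familiar ideas. Existential quantifiers can be traded for negative weights (Van den Broeck *et al.* 2014). Quantified Boolean formulas can be evaluated by sums and products (Shamir 1992). A truth value can be represented by a pair of objects, and two pairs can be combined straight or crosswise, as in hardness proofs for tree isomorphism (Jenner *et al.* 2003). The difficulty is to carry out this arithmetic exactly, in a language with no disjunction, no general negation, and no sharing of subdescriptions.

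## 2 The Language and the Knowledge Base

### 2.1 The Description Logic

We use one primitive concept $A$ and one role $R$. The language $\mathcal{EL}^{(\neg)}$ has the grammar

$$C,D\ \to\ \top \mid A\mid \neg A\mid C\sqcap D\mid \exists R.C .$$

Descriptions are written out in full, without defined names. We view a description as a tree with one edge for each quantifier, and say that it has a *clash* if some node requires both $A$ and $\neg A$. Ordinary subsumption reduces to checking for clashes and for a homomorphism between two such trees, and takes polynomial time (Baader *et al.* 1999).

We write $\exists C$ for $\exists R.C$, and $\exists^k C$ for $k$ nested restrictions. We also write

$$\langle C,D\rangle=\exists(A\sqcap C)\sqcap\exists(\neg A\sqcap D),\qquad M=\langle\top,\top\rangle .$$

A description is *neutral* if all its literals lie inside quantifiers. The truth of a neutral description at an individual does not depend on whether that individual belongs to $A$.

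### 2.2 The Probabilistic Component

The knowledge base $\Delta_0$ has a single p-class. In its network, $A$ has probability $1/2$, NUMBER$(R)$ is always 2, and PC$(R)$ is the same p-class.

Under the semantics of P-CLASSIC, an individual and its iterated fillers then form a complete binary tree. Each node is independently *black* (in $A$) or *white*, and $\Pr(C)$ is the probability that $C$ holds at the root. The root is at *level* 0.

For example, $\Pr(\exists C)=\varphi(\Pr(C))$, where

$$\varphi(t)=2t-t^2 .$$

Thus $\exists A$ and $\exists\neg A$ each have probability $3/4$. Their conjunction $M$ has probability $1/2$, since both conjuncts refer to the same two fillers.

## 3 The Lower Bound

This dependence between existential conjuncts is enough to evaluate quantified Boolean formulas.

**Theorem 3.1:** *Given a quantified Boolean formula $\Phi$, one can construct in polynomial time neutral $\mathcal{EL}^{(\neg)}$ descriptions $C,D$ with the following properties. The description $D$ is subsumed by $C$, and in $\Delta_0$ we have $\Pr(C)>0$ and*

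$$\Pr(D\mid C)>\tfrac12\ \text{ if }\Phi\text{ is true},\qquad \Pr(D\mid C)=\tfrac12\ \text{ if }\Phi\text{ is false}.$$

The proof occupies the rest of this section. We encode truth assignments as *distributions* on colorings, and show that a short conjunct sums over the values of one variable. We then build a description whose probability evaluates a Boolean formula at the encoded assignment. Next we combine these to evaluate quantifiers. Finally, we express the outcome as a single conditional probability.

### 3.1 Summing over States

Fix positive integers $m$ and $h$, to be chosen later, and let $\ell_i=h+2i$ for $1\le i\le m$. An *$i$-block* consists of a node at level $\ell_i$ and its two children. Distinct blocks are disjoint. Let

$$L_0=\neg A,\qquad L_1=A,\qquad X_a=L_a\sqcap\exists A\quad(a=0,1).$$

A block *satisfies* $X_a$ if its top node does. This depends only on the three colors in the block. The events $X_0$ and $X_1$ are disjoint, and each has probability $3/8$.

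**Definition 3.2:** A *state* is a sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ of subsets of $\{0,1\}$. The distribution $\mu_\sigma$ is the uniform coloring conditioned on the event that, for all $i$ and all $a\in\sigma_i$, no $i$-block satisfies $X_a$. A shorter sequence specifies a distribution by padding with empty sets. We write $[C]^\sigma_k$ for the probability under $\mu_\sigma$ that $C$ holds at a given node of level $k$.

We identify the singleton $\{a\}$ with the bit $a$. A sequence is *Boolean* if all its entries, before any padding, are singletons. Its *pattern* is obtained by replacing each singleton with the symbol $*$. ∎

Under $\mu_\sigma$, the blocks and the remaining nodes are mutually independent. In particular, the two subtrees below a node of level $k<\ell_1$ are independent and identically distributed. Hence, in every state,

$$[\exists C]_k=\varphi([C]_{k+1}),\qquad [\langle C,D\rangle]_k=2\,[A\sqcap C]_{k+1}[\neg A\sqcap D]_{k+1}\qquad(k<\ell_1).\tag{1}$$

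Nodes at levels less than $\ell_1$ are still colored by independent fair coins. So for neutral $C$ and $D$,

$$[\langle C,D\rangle]_k=\tfrac12[C]_{k+1}[D]_{k+1}\qquad(k+1<\ell_1).\tag{2}$$

If $\sigma_i=\{a\}$, an $i$-block has five equally likely colorings. In four of them the top node satisfies $L_{1-a}$ and the children are arbitrary. In the fifth it satisfies $L_a$ and both children are white. If $\sigma_i=\{0,1\}$, both children are white and the top node is unbiased. This gives Table 1.

| $\sigma_i$ | $\emptyset$ | $\{0\}$ | $\{1\}$ | $\{0,1\}$ |
|---|---|---|---|---|
| $\neg A$ | 1/2 | 1/5 | 4/5 | 1/2 |
| $A$ | 1/2 | 4/5 | 1/5 | 1/2 |
| $\exists\neg A$ | 3/4 | 4/5 | 4/5 | 1 |
| $\exists A$ | 3/4 | 3/5 | 3/5 | 0 |
| $\neg A\sqcap\exists\neg A$ | 3/8 | 1/5 | 3/5 | 1/2 |

Table 1: Probabilities at level $\ell_i$.

These distributions enter the computation through inclusion–exclusion. For $k\le h$, define

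$$G_{i,k}=\exists^{\ell_i-k}X_0\ \sqcap\ \exists^{\ell_i-k}X_1 .$$

**Lemma 3.3:** *Let $\tau$ have length $i-1$, and let $N=2^{\ell_i-k}$. For every description $B$,*

$$[B\sqcap G_{i,k}]_k^{\tau}=[B]_k^{\tau\emptyset}-(5/8)^N\left([B]_k^{\tau0}+[B]_k^{\tau1}\right)+(1/4)^N[B]_k^{\tau\{0,1\}}.$$

**Proof:** Fix a node at level $k$. For $S\subseteq\{0,1\}$, let $E_S$ be the event that none of the $N$ $i$-blocks below it satisfies any $X_a$ with $a\in S$. The left side equals $\sum_S(-1)^{|S|}\mu_\tau(B\wedge E_S)$. Under $\mu_\tau$ these blocks are uniform and independent, so $\mu_\tau(E_S)=(1-3|S|/8)^N$. Conditioned on $E_S$, the subtree of the node has the same distribution as under $\mu_{\tau S}$. ∎

Note that $B$ is written once on the left and evaluated four times on the right. Two of these evaluations assign a Boolean value to the $i$th variable. We must arrange that the other two contribute only a constant.

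### 3.2 Reading a State

We consider Boolean formulas built from variables, constants, negation and binary disjunction. The *depth* of a formula counts only disjunctions.

**Lemma 3.4:** *Let $m$ be a power of two, let $\chi(z_1,\dots,z_m)$ have depth at most $d$, and set $h=m+1+3\log_2(2m)+5d$. In time polynomial in $m$, $2^d$ and the length of $\chi$, one can construct a neutral, clash-free description $B$ such that:*

*(a) there are numbers $b_0<b_1$ with $[B]^z_m=b_{\chi(z)}$ for every Boolean state $z$;*

*(b) for non-Boolean states $\sigma$, the value $[B]^\sigma_m$ depends only on the pattern of $\sigma$.*

**Proof:** Let $f$ be a Boolean function and let $0<p<q$. A *signal* for $f$, of *type* $(p,q)$ and at level $k$, is a pair $P=(P^0,P^1)$ of neutral descriptions such that, for every Boolean state $z$,

$$[P^{f(z)}]^z_k=p,\qquad [P^{1-f(z)}]^z_k=q.$$

Exchanging the components gives a signal $\overline P$ for $\neg f$ of the same type. In an arbitrary state, we call $[P^0]_k$ and $[P^1]_k$ the *values* of $P$.

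*Parity.* For signals $P,Q$ at a level $k\le h$, define a pair at level $k-3$ by

$$(P\oplus Q)^c=\big\langle\,\exists\langle P^0,Q^c\rangle,\ \exists\langle P^1,Q^{1-c}\rangle\,\big\rangle .$$

Suppose that in some state the inputs have values $(p_0,p_1)$ and $(q_0,q_1)$. By (1) and (2), the output has values

$$o_c=\tfrac12\,\varphi(p_0q_c/2)\,\varphi(p_1q_{1-c}/2).$$

Exchanging the two values of either input exchanges $o_0$ and $o_1$. Moreover, the identity $\varphi(s)\varphi(t)=st\,(4-2(s+t)+st)$ gives

$$o_1-o_0=\tfrac18\,p_0p_1q_0q_1\,(p_1-p_0)(q_1-q_0).$$

We obtain three facts.

1. If $P$ and $Q$ are signals for $f$ and $g$, then $P\oplus Q$ is a signal for $f\oplus g$. Its type depends only on the types of $P$ and $Q$.
2. In every state, the unordered pair of output values depends only on the two unordered pairs of input values.
3. If either input has two equal values, then so does the output.

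*Variables.* At level $h$, consider $Z_i^a=\exists^{2i}L_a$ and $K_i=\exists^{2i}\exists\neg A$. Each says that at least one of $4^i$ independent $i$-blocks has a property listed in Table 1. Put $u_i=1-(4/5)^{4^i}$ and $v_i=1-(1/5)^{4^i}$, so that $0<u_i<v_i$. When $\sigma_i=\{a\}$,

$$[Z_i^a]_h=u_i,\qquad [Z_i^{1-a}]_h=[K_i]_h=v_i.$$

Consequently,

$$V_i=\big(\langle Z_i^0,K_i\rangle,\ \langle Z_i^1,K_i\rangle\big),\qquad O_i=\big(\langle Z_i^0,Z_i^1\rangle,\ \langle K_i,K_i\rangle\big)$$

are signals at level $h-1$, for $z_i$ and for the constant 0 respectively. Both have type $(u_iv_i/2,\ v_i^2/2)$. In every state, the unordered pair of values of each depends only on the pattern. If $\sigma_i$ is not a singleton, Table 1 shows that the two values of $V_i$ are equal.

For $0\le j\le m$, let $I_j$ be obtained by applying a complete binary tree of parity operations to

$$V_1,W_1,V_2,W_2,\dots,V_m,W_m,$$

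where $W_i=O_i$ if $i=j$ and $W_i=V_i$ otherwise. By Fact 1, $I_0$ is a signal for 0, and $I_j$ is a signal for $z_j$ when $j\ge1$. All the $I_j$ have *the same type*, because the sequence of input types does not depend on $j$. They are at level $m+5d$ and have size $O(m^3)$.

In a non-Boolean state, some $V_i$ has equal values. By Facts 2 and 3, each $I_j$ then has two equal values, and that common value depends only on the pattern.

*Disjunction.* Let $P,Q,O$ be signals for $f,g,0$ with a common type and level. The four signals

$$S_1=\overline O\oplus O,\qquad S_2=P\oplus O,\qquad S_3=Q\oplus O,\qquad S_4=P\oplus Q$$

have a common type $(p,q)$, and compute $1,f,g,f\oplus g$. Exactly three of these four bits equal $f\vee g$. By (2), the descriptions

$$\big\langle\langle S_1^c,S_2^c\rangle,\langle S_3^c,S_4^c\rangle\big\rangle\qquad(c=0,1)$$

therefore form a signal for $f\vee g$ of type $(p^3q/8,\ pq^3/8)$. It lies five levels closer to the root than its inputs, and each of its components contains sixteen input components.

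*Formulas.* We claim that, for $0\le e\le d$, all formulas of depth at most $e$ have signals of one common type, at level $m+5(d-e)$ and of size $O(16^em^3)$. For $e=0$, use the signals $I_j$ and $\overline{I_j}$. For the inductive step, write the formula, up to negation, as a disjunction of two formulas of depth at most $e-1$, using $f=f\vee0$ if necessary. The constant 0 also has depth at most $e-1$, so the disjunction construction applies.

Let $P$ be the resulting signal for $\chi$, and take $B=P^0$. Then (a) holds, with $(b_0,b_1)$ the type of $P$. In every state, (1) and (2) express $[B]_m$ as the same function of the values of the $I_j$, which gives (b). There is no clash, because $\langle\cdot,\cdot\rangle$ is applied only to neutral descriptions. ∎

### 3.3 Evaluating the Quantifiers

By the standard normal form, we may assume that

$$\Phi=\forall x_1\exists y_1\cdots\forall x_n\exists y_n\,\Psi,$$

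with $\Psi$ in 3CNF and $n\ge1$. By adding dummy quantifiers, we may also assume that $m=3n+1$ is a power of four. Name the $m$ coordinates of a Boolean state

$$r_0,\ s_1,x_1,y_1,\ \dots,\ s_n,x_n,y_n .$$

Define

$$r_k=s_k\oplus(x_k\wedge r_{k-1}),\qquad \chi=\Psi\wedge\neg r_n .$$

The bit $r_n$ is the parity of the $n+1$ conjunctions $r_0x_1\cdots x_n$ and $s_kx_{k+1}\cdots x_n$. Hence $\chi$ has a formula of depth $O(\log|\Phi|)$, and Lemma 3.4 produces $h$ and $B$ in polynomial time. Let

$$B_m=B,\qquad B_{i-1}=\exists(B_i\sqcap G_{i,i})\quad(i=m,\dots,2).$$

Each step adds $O(h+m)$ symbols, so $B_1$ has polynomial size. For a sequence $\tau$ of length $i$, write $f_i(\tau)=[B_i]_i^\tau$.

**Lemma 3.5:** *We have $f_1(0)\ge f_1(1)$, and the inequality is strict exactly when $\Phi$ is true.*

**Proof:** Put $N_i=2^{\ell_i-i}$ and $\delta_i=(5/8)^{N_i}$. By (1) and Lemma 3.3,

$$f_{i-1}(\tau)=\varphi\Big(f_i(\tau\emptyset)+4^{-N_i}f_i(\tau\{0,1\})-\delta_i\big(f_i(\tau0)+f_i(\tau1)\big)\Big).\tag{3}$$

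On non-Boolean sequences, each $f_i$ depends only on the pattern. For $i=m$ this is Lemma 3.4(b). It passes from $i$ to $i-1$ by (3), since every extension of a non-Boolean sequence is non-Boolean.

It follows that $\alpha_i=f_i(\tau\emptyset)+4^{-N_i}f_i(\tau\{0,1\})$ is the same number for all Boolean $\tau$ of length $i-1$. For such $\tau$, equation (3) becomes

$$f_{i-1}(\tau)=\psi_i\big(f_i(\tau0)+f_i(\tau1)\big),\qquad \psi_i(t)=\varphi(\alpha_i-\delta_it).\tag{4}$$

The function $\psi_i$ is quadratic with leading coefficient $-\delta_i^2$. It is also strictly decreasing on the arguments that occur in (4). Indeed, for these arguments $\alpha_i-\delta_it$ is a probability, and $\varphi$ is strictly increasing on $[0,1]$.

For an assignment $\xi$ to $x_1,y_1,\dots,x_k,y_k$, let $\Phi_k(\xi)$ be the truth value of the remaining quantified formula. We prove the following statement for $k=n,\dots,0$.

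> On Boolean sequences, $f_{3k+1}$ is a function $g_k(\xi,r_k)$ of $\xi$ and $r_k$ alone. Moreover, $g_k(\xi,0)\ge g_k(\xi,1)$, with strict inequality exactly when $\Phi_k(\xi)$ holds.

Every pair $(\xi,r_k)$ arises from some sequence, since changing $s_k$ (or $r_0$, when $k=0$) changes $r_k$. Thus all arguments of $\psi_i$ used below do occur in (4).

For $k=n$, the statement is Lemma 3.4(a). Assume it for some $k\ge1$. Let $\tau$ be Boolean of length $3k-2$, with assignment $\xi$ and with $r_{k-1}=r$. For bits $x,\rho$, define

$$w(x,\rho)=\psi_{3k+1}\big(g_k(\xi x0,\rho)+g_k(\xi x1,\rho)\big),\qquad \gamma_x=w(x,1)-w(x,0).$$

Since $\psi_{3k+1}$ is strictly decreasing, $\gamma_x\ge0$, and $\gamma_x>0$ exactly when $\Phi_k(\xi x0)\vee\Phi_k(\xi x1)$ holds.

By (4), $f_{3k}(\tau sx)=w(x,s\oplus xr)$. Two more applications of (4) give

$$f_{3k-2}(\tau)=\psi_{3k-1}(T_r),\qquad T_r=\sum_{s\in\{0,1\}}\psi_{3k}\big(w(0,s)+w(1,s\oplus r)\big).$$

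This depends only on $\xi$ and $r$, and so defines $g_{k-1}(\xi,r)$.

The sums $T_0$ and $T_1$ use the same four numbers, paired in different ways. When we expand the quadratic $\psi_{3k}$, only the cross terms survive in their difference:

$$T_1-T_0=2\delta_{3k}^2\,\gamma_0\gamma_1 .$$

Since $\psi_{3k-1}$ is strictly decreasing, $g_{k-1}(\xi,0)\ge g_{k-1}(\xi,1)$. The inequality is strict exactly when both $\gamma_0$ and $\gamma_1$ are positive, that is, when $\Phi_{k-1}(\xi)$ holds. The case $k=0$ is the lemma. ∎

### 3.4 A Single Subsumption Query

It remains to isolate $f_1(0)-f_1(1)$. We multiply the four values of $f_1$ by coefficients that vanish on the two non-Boolean entries and are opposite on the two Boolean ones. Let $M'=\langle\top,\exists\neg A\rangle$. Table 2 follows from Table 1 and (1).

| $\sigma_1$ | $\emptyset$ | $\{0\}$ | $\{1\}$ | $\{0,1\}$ |
|---|---|---|---|---|
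| $\exists\exists A$ | 15/16 | 21/25 | 21/25 | 0 |
| $\exists\neg A$ | 3/4 | 9/25 | 24/25 | 3/4 |
| $\exists A$ | 3/4 | 24/25 | 9/25 | 3/4 |
| $M$ | 1/2 | 8/25 | 8/25 | 1/2 |
| $M'$ | 3/8 | 8/25 | 6/25 | 1/2 |

Table 2: Probabilities at level $\ell_1-1$.

**Proof of Theorem 3.1:** Define

$$Y=\big\langle\langle\exists\exists A,\exists\neg A\rangle,\langle\exists A,M\rangle\big\rangle,\qquad Y'=\big\langle\langle\exists\exists A,\exists\neg A\rangle,\langle M,M'\rangle\big\rangle .$$

Since $M$ is subsumed by $\exists A$ and $M'$ by $M$, the description $Y'$ is subsumed by $Y$. By (2),

$$[Y']_{\ell_1-3}-\tfrac12[Y]_{\ell_1-3}=\tfrac18\,[\exists\exists A]\,[M]\,[\exists\neg A]\,\big([M']-\tfrac12[\exists A]\big),$$

where the values on the right come from Table 2. In the four columns, this expression equals

$$0,\quad-\kappa,\quad\kappa,\quad0,\qquad\text{where }\kappa=\tfrac18\cdot\tfrac{21}{25}\cdot\tfrac8{25}\cdot\tfrac{36}{625}.$$

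Obtain $Y_*$ and $Y'_*$ from $Y$ and $Y'$ by applying $\langle\,\cdot\,,\top\rangle$ exactly $\ell_1-4$ times. Then $[Y'_*]_1-\frac12[Y_*]_1$ takes the values $0,-\kappa_*,\kappa_*,0$, where $\kappa_*=2^{4-\ell_1}\kappa$. Finally, let

$$C=\langle B_1,Y_*\rangle\sqcap G_{1,0},\qquad D=\langle B_1,Y'_*\rangle\sqcap G_{1,0}.$$

Both descriptions are neutral and constructible in polynomial time, and $D$ is subsumed by $C$. The description $C$ has no clash, so it holds whenever every node down to its depth has one black and one white child. Hence $\Pr(C)>0$.

Apply Lemma 3.3 with $i=1$, $k=0$ and empty $\tau$, and then apply (2). We obtain

$$\Pr(D)-\tfrac12\Pr(C)=\tfrac12\,\kappa_*\,(5/8)^{2^{\ell_1}}\,\big(f_1(0)-f_1(1)\big).$$

Since $\Pr(D\mid C)=\Pr(D)/\Pr(C)$, the theorem follows from Lemma 3.5. ∎

The same construction gives a comparison of unconditional probabilities. The neutral descriptions

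$$C_1=\langle D,\top\rangle,\qquad C_2=\langle C,M\rangle\tag{5}$$

have probabilities $\Pr(D)/2$ and $\Pr(C)/4$. Thus $\Pr(C_1)>\Pr(C_2)$ if $\Phi$ is true, and $\Pr(C_1)=\Pr(C_2)$ otherwise.

## 4 Inference Algorithms

The lower bound is tight even for a much larger language. We call a description *extended* if it uses the constructors of P-CLASSIC together with disjunction, existential quantification, full negation and qualified number restrictions. The probability of such a description may have exponentially many digits, but they need not be stored.

**Theorem 4.1:** *Suppose we are given a P-CLASSIC knowledge base with explicit rational tables, extended descriptions $C,D$, and a rational $\theta$. In polynomial space, one can compare $\Pr(C)$ with $\Pr(D)$ and, if $\Pr(C)>0$, compare $\Pr(D\mid C)$ with $\theta$.*

**Proof:** The *$k$-profile* of an individual lists the truth values of the subdescriptions of $C$ and $D$ that have quantifier depth at most $k$. Let $p_k(P,t)$ be the probability of profile $t$ in p-class $P$. An assignment $\omega$ to the network $N_P$ determines the 0-profile, and also the numbers and p-classes of the fillers. Together with the fillers' $k$-profiles, it determines the $(k+1)$-profile. By independence,

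$$p_{k+1}(P,t)=\sum N_P(\omega)\prod_j p_k(P_j,t_j).$$

Here $j$ ranges over the fillers prescribed by $\omega$, and $P_j$ is the p-class of filler $j$. The sum is over all choices of $\omega$ and $(t_j)$ that yield $t$. Each choice can be written down and checked in polynomial time.

Let $q$ be the product of the denominators of all table entries. Let $b$ be the sum of the bounds on the numbers of fillers, which is polynomial because the tables are explicit. Put $Q_0=q$ and $Q_{k+1}=qQ_k^b$. Multiplying the recurrence by $Q_{k+1}$ gives a division-free recurrence for the integers $Q_kp_k(P,t)$. These integers have at most exponentially many bits.

After clearing denominators, each required comparison is between two integer expressions with binary sums and products. The expressions have polynomial depth, and their nodes can be identified in polynomial space. Addition, multiplication and comparison of $N$-bit integers take work space $O(\log N)$. We evaluate the expressions recursively, recomputing each operand bit when it is needed. The recursion has polynomial depth, and each level uses polynomial space. ∎

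In Theorem 3.1, the distance between $\Pr(D\mid C)$ and $1/2$ is doubly exponentially small. The next theorem shows that a gap of $2^{-\mathrm{poly}}$ is impossible unless PSPACE $=\mathrm P^{\#\mathrm P}$. It also shows that coarse approximation is still intractable.

**Theorem 4.2:** *Fix $\Delta_0$, and consider $\mathcal{EL}^{(\neg)}$ descriptions.*

*(a) Whether $\Pr(C)>0$ can be decided in linear time.*

*(b) If $\Pr(C)>0$, then $\Pr(D\mid C)$ can be computed to within $2^{-k}$ in time polynomial in $|C|+|D|+k$, using a #P oracle.*

*(c) It is NP-hard to distinguish $\Pr(C)\ge3/4$ from $\Pr(C)\le1/4$.*

**Proof:** (a) A description with a clash is unsatisfiable. A description without one holds if the root has a suitable color and every node down to the depth of the description has one child of each color.

(b) Let $n$ be the number of quantifiers in $C\sqcap D$. A match of a description chooses the left or right child for each quantifier. Hence both $C$ and $C\sqcap D$ are DNF formulas in the colors of levels $0,\dots,n$, with at most $2^n$ terms of at most $n+1$ variables each. In particular, $\Pr(C)\ge2^{-n-1}$. It therefore suffices to compute both probabilities to within $\varepsilon=2^{-k-n-3}$.

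Bazzi (2009) proved that, for an absolute constant $c$, every $c\log^2(t/\varepsilon)$-wise independent distribution on unbiased bits gives a $t$-term DNF formula a probability within $\varepsilon$ of its uniform probability. Thus $K$-wise independence suffices, for some $K=O((n+k)^2)$.

Number the relevant nodes by distinct elements of a field of characteristic two and size $2^{O(n)}$. Choose a uniformly random polynomial of degree less than $K$, and color each node by the first bit of the polynomial's value there. This coloring is $K$-wise independent and has a seed of polynomial length. Whether a given seed satisfies the description is an NP predicate, since we can guess the match. Counting the strings of polynomial length that satisfy an NP predicate takes polynomial time with a #P oracle (Toda and Watanabe 1992).

(c) Following an idea of Hemaspaandra (2001), we partition the vertices of a graph among the fillers. Let $(V,E)$ be a loopless graph, and ask whether it has a cut of size at least $K$, where $K\le|E|$. Orient the edges arbitrarily, and make $t=6(|V|+4)$ copies of each. Assign the copies to distinct leaves of a complete binary tree of the least sufficient depth $j$.

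For $S\subseteq V$, form a description $H_S$ by applying $\langle\cdot,\cdot\rangle$ at each internal node of this tree. At a leaf assigned to $(u,v)$, put the conjunction of $\exists A$, if $u\in S$, and $\exists\neg A$, if $v\in S$. Empty conjunctions and unused leaves are $\top$.

On binary trees, $\langle C,D\rangle\sqcap\langle C',D'\rangle$ is equivalent to $\langle C\sqcap C',D\sqcap D'\rangle$. Hence $H_S\sqcap H_{S'}$ is equivalent to $H_{S\cup S'}$. Let $H$ be the conjunction of $\langle H_\emptyset,H_\emptyset\rangle$ and all the descriptions $\exists H_{\{v\}}$, for $v\in V$. Then $H$ is the union, over $S\subseteq V$, of the events $\langle H_S,H_{V\setminus S}\rangle$.

In the probability of such an event, each copy of a cut edge contributes $(3/4)^2$, and each copy of an uncut edge contributes $1/2$. The probability is therefore

$$\beta\,(9/8)^{t\cdot\mathrm{cut}(S)},\qquad\text{where }\beta=2^{\,1-2^{j+1}-t|E|}.$$

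Put $\lambda=\beta(9/8)^{tK}\le1$. If the required cut exists, then $\Pr(H)\ge\lambda$. Otherwise, since $(9/8)^6>2$,

$$\Pr(H)\le2^{|V|}(8/9)^t\lambda\le\lambda/16.$$

Choose the integer $a$ with $2\le2^a\lambda<4$, which is polynomially bounded. Then $\Pr(\exists^aH)=1-(1-\Pr(H))^{2^a}$. This is at least $1-e^{-2}>3/4$ in the first case, and less than $1/4$ in the second. ∎

## 5 Discussion and Extensions

### 5.1 The Underlying Description Logic

Our results determine the complexity of exact inference for each of the four constructors considered by Koller, Levy and Pfeffer.

**Corollary 5.1:** *Extend P-CLASSIC by any nonempty subset of disjunction, existential quantification, full negation and qualified number restrictions. For knowledge bases with explicit rational tables, deciding whether $\Pr(D\mid C)>1/2$ is PSPACE-complete. It remains so when the knowledge base is fixed to $\Delta_0$.*

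**Proof:** Membership is Theorem 4.1. The description $\exists R.C$ can be written as $\neg\forall R.\neg C$ or as $(\ge1\,R.C)$, so Theorem 3.1 covers the last three constructors.

For disjunction, take $C_1,C_2$ from (5), delete the redundant conjuncts $\top$, and let $\overline C_1,\overline C_2$ be the negation normal forms of their complements. These are neutral, have positive probability, and use only literals, $\sqcup$ and $\forall$. We have

$$\Pr\big(A\mid(A\sqcap\overline C_2)\sqcup(\neg A\sqcap\overline C_1)\big)=\frac{1-\Pr(C_2)}{2-\Pr(C_1)-\Pr(C_2)},$$

which exceeds $1/2$ exactly when $\Pr(C_1)>\Pr(C_2)$. ∎

We can also identify the combinations of constructors that cause the hardness. The problem PosSLP asks whether a circuit over $+,-,\times$ and the constant 1 computes a positive integer. It lies in the counting hierarchy (Allender *et al.* 2009).

**Corollary 5.2:** *Let $F\subseteq\{\sqcap,\sqcup,\exists,\forall\}$. Consider deciding whether $\Pr(C)>\Pr(D)$ in $\Delta_0$, for descriptions built from $A$, $\neg A$ and $F$. The problem is PSPACE-complete if $F$ contains $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$. Otherwise it reduces in polynomial time to PosSLP.*

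**Proof:** The first claim follows from (5), complementation and Theorem 4.1. Every remaining $F$ is contained in one of four sets.

- For $\{\sqcap,\forall\}$, merge universal restrictions and use $\Pr(\alpha\sqcap\forall R.C)=\Pr(\alpha)\Pr(C)^2$, where $\alpha$ is a conjunction of literals. This is the P-CLASSIC algorithm.
- For $\{\sqcup,\exists\}$, take complements.
- For $\{\exists,\forall\}$, compose the maps $\varphi$ and $t\mapsto t^2$.
- For $\{\sqcap,\sqcup\}$, try both colors of the root.

Each case gives an arithmetic circuit of polynomial size. Keeping numerators and denominators separately yields an instance of PosSLP. ∎

Thus the two cases have different complexity unless PSPACE equals the counting hierarchy. Conjoined universal restrictions merge into one, which is what P-CLASSIC exploits. Conjoined existential restrictions instead produce the signed sums of Lemma 3.3.

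### 5.2 The Probabilistic Component

Two fillers is the least number for which existential restrictions add anything to P-CLASSIC. With at most one filler, $\exists R.C$ is equivalent to $(\ge1\,R)\sqcap\forall R.C$.

Negation can be removed from the queries at the cost of one edge in the network. Add a primitive concept $A'$ that is true exactly when $A$ is false, and replace $\neg A$ by $A'$. Theorems 3.1 and 4.1 then give PSPACE-completeness for pure $\mathcal{EL}$ over a fixed knowledge base.

Two questions remain open. Our construction uses both colors, so it does not cover negation-free descriptions over $\Delta_0$ itself. It also uses either a conditional probability or a comparison between two descriptions. We do not know whether comparing the unconditional probability of one $\mathcal{EL}^{(\neg)}$ description with a given rational is PSPACE-hard.
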